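# The Exact Value of Network-State Information in Edge-Cloud Speculative Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge device that drafts tokens for a remote verifier can monitor the network and adapt its draft length. We determine how much such monitoring can be worth. In the round-indexed model of Sun et al., where the value of information was shown to be nonnegative, it is identically zero. We therefore let the channel evolve in wall-clock time, assuming only that later requests do not overtake earlier ones. For geometric acceptance with rate $\alpha$, the largest possible speedup from network information is exactly $1+\alpha$. A controller that ignores the network and stops on a coin toss is within this factor of a clairvoyant controller on every channel, and no use of past delays improves the factor. More generally, let $q_n$ be the probability that $n$ consecutive draft tokens are accepted. For every summable log-convex $q$, the exact factor is $\sum_n q_nr_n$, where $(\sum q_nz^n)(\sum r_nz^n)=1/(1-z)$. A free-running random timer attains it. With delays bounded by $D$, the largest factor over log-convex curves is $\frac1\pi\ln D+O(1)$. For arbitrary summable curves, we give a formula accurate within a factor of two.

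## I. Introduction

In speculative decoding, a small model proposes tokens and a large model checks them in one pass [2], [3]. When a network separates the models, every check costs a round trip. Sun et al. [1] model the choice of draft length as a stopping problem and show that the best length grows logarithmically with a constant delay. They also define the *value of information* (VOI) of observing a varying network state, and prove that it is nonnegative.

The sign alone does not tell a designer whether monitoring can save a few percent or an order of magnitude. Nor does it say how to draft when no monitor is available. We ask three questions.

- *Q1: When does the network state have any value?*
- *Q2: What is the largest value it can have, over all delay processes?*
- *Q3: Which controller loses least by not observing it?*

The answers come from reading the acceptance curve as a renewal sequence. The hardest network is one that, having just been available, is available $n$ steps later with the same probability that $n$ draft tokens are accepted. Our contributions are these.

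- *Round-indexed delay.* The VOI defined in [1, Theorem 5] is always zero (Proposition 1).
- *Exact value.* On order-preserving channels that evolve in time, the largest speedup is $1+\alpha$ for geometric acceptance (Theorem 1) and $\sum q_nr_n$ for log-convex acceptance (Theorem 2).
- *Scaling with delay.* Heavy-tailed acceptance makes the value grow logarithmically in the delay bound, with sharp worst-case constant $1/\pi$ (Theorem 3).
- *Arbitrary curves.* One expectation determines the value within a factor of two (Theorem 4). Even the best fixed length for a channel can miss the optimal guarantee (Proposition 2).
- *Optimal controller.* An explicit timer attains the exact factor against a clairvoyant, on every delay trace (Theorem 5).

Section II discusses earlier work and Section III gives the model. Section IV determines the value of information, using a controller that is constructed and analyzed in Section V. Section VI evaluates the formulas on published measurements, and Section VII concludes.

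## II. Related Work

Three lines of work bear on these questions.

### A. Communication-Aware Drafting

The closest work is [1], whose learning guarantees compare with the best fixed length, overall or within each state. BanditSpec [4] also selects drafting configurations by bandit methods. FlexSpec [5] adapts the length to the channel, and ELIAS [6] gives a Lyapunov guarantee for queue-aware adaptation. Lyu et al. [7] identify the round-trip times at which remote verification pays off. SpecRelay [8] keeps several drafts in flight, which lies outside the stop-and-wait protocol of [1] and of this paper. We know of no earlier sharp bound, uniform over delay processes, on the benefit of network information.

### B. Prophet Inequalities and Online Batching

Prophet inequalities compare online and clairvoyant stopping [9], including in stationary markets [10]. Christou et al. [11] measure the value of lookahead for batching arriving jobs. Recharging bandits [12] have rewards concave in elapsed time, as ours are, and use randomly shifted schedules. In our problem the hidden quantity is how long an action will block the controller. The weights that give the bound $\Lambda$ in Theorem 4 follow the pattern of Ball and Queyranne's booking limits [13].

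### C. Renewal Theory

Kaluza [14] proved that log-convex sequences are renewal sequences. We use this fact and a related coefficient comparison from Hardy [15, Theorems 22 and 23], and include both short proofs. The monotonicity in Lemma 5 resembles Brown's results for decreasing failure rates [16], although our timer is not assumed to have that property. The extremal sums in Theorem 3 are Landau's constants [17].

## III. System Model and Problem Formulation

This section places the protocol of [1] on a wall clock and defines the quantity to be computed.

### A. Rounds and Channel

In [1], a round with $k$ draft tokens and one-way delay $d$ takes time
$$N(k,d)=kc_d+2d+(k+1)c_v=(k+1)(c_d+c_v)+(2d-c_d).$$
We take $c_d+c_v$ as the time unit and call $m=k+1$ the *size* of the round. The remaining term, together with any fixed overhead, is its *delay*. We assume that the delay is nonnegative and that it is read after the $m$ units of work. We allow $m=1$, which is an ordinary target-model step.

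**Definition 1 (Channel).** A *channel* is a nondecreasing map $F:\mathbb N_0\to\mathbb N_0$ with $F(0)=0$ and $F(t)\ge t$. A round of size $m$ that *starts* at $u$ *stops* at $v=u+m$, and the next round starts at $F(v)$. The first round starts at $0$. The delay at time $t$ is $F(t)-t$.

Monotonicity is the first-in-first-out property: stopping later never brings an earlier reply. The channel may be random, with any dependence over time, but it does not react to the controller.

### B. Token Acceptance Model

Each round has an independent copy of a positive integer variable $J$, independent of the channel, and yields $\min(J,m)$ tokens. Thus $q_n=\Pr(J>n)$ is the probability that the first $n$ draft tokens are accepted, and $q_0=1$. Write
$$G(m)=\mathbb E\min(J,m)=\sum_{n<m}q_n,\qquad \mu=\sum_{n\ge0}q_n .$$
In the notation of [1], $G(k+1)=B(k)$. The function $G$ is nondecreasing, and $G(m)/m$ is nonincreasing.

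**Assumption 1 (Log-Convex Acceptance).** We have $q_n>0$ and $q_n\to0$, and the conditional acceptance rate $q_{n+1}/q_n$ is nondecreasing in $n$.

All these rates are then below one. The assumption covers $q_n=\alpha^n$, mixtures of such curves, and power laws. It also covers a low first-token rate followed by a geometric tail, which is how [1] summarizes its measurements.

### C. Information and Objective

All controllers know $q$ and the law of the channel, and may randomize. None sees the current round's $J$.

- A *blind* controller sees the reply times and token counts of its own past rounds. This class includes every bandit learner and delay estimator based on that feedback.
- A *state-aware* controller also sees $F(t)-t$ before deciding whether to stop at $t$.

Let $W_T(\pi,F)$ be the expected number of tokens in the rounds of controller $\pi$ that stop by time $T$. It equals the expected sum of $G(m)$ over those rounds. Let $\mathrm{OPT}_T(F)$ be the largest such sum over all sequences of sizes. This is the reward of a *clairvoyant*, and it bounds that of every controller. The throughput of $\pi$ is $\theta(\pi)=\liminf_T\mathbb E W_T(\pi,F)/T$, the reciprocal of its latency per token.

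**Definition 2 (Value of Information).** The *gain* of a random channel is
$$\frac{\sup\{\theta(\pi):\pi\text{ state-aware}\}}{\sup\{\theta(\pi):\pi\text{ blind}\}}.$$
Let $V_D(q)$ be the supremum of the gain over random channels with delay at most $D$, and let $V(q)=\sup_DV_D(q)$.

A controller is *$c$-competitive* on a class of channels if $W_T(\pi,F)\ge \mathrm{OPT}_T(F)/c-b$ throughout the class, with $b$ independent of $T$ and $F$. A blind $c$-competitive controller bounds every gain in that class by $c$.

## IV. Theoretical Results

We first settle the round-indexed model. We then develop two tools for clock-driven channels and apply them to increasingly general acceptance curves.

### A. Round-Indexed Delay

In [1, Theorem 5], a fraction $\pi_s$ of *rounds* has one-way delay $d(s)$. A rule $s\mapsto k(s)$ has cost
$$C_{\rm ctx}=\frac{\sum_s\pi_sN(k(s),d(s))}{\sum_s\pi_sB(k(s))}.$$
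The blind benchmark is $C^\star=\min_kC(k,\bar d)$, where $C=N/B$ and $\bar d=\sum_s\pi_sd(s)$.

**Proposition 1 (Zero Value).** Every rule has $C_{\rm ctx}\ge C^\star$. Equality holds exactly when $k(s)$ minimizes $C(\cdot,\bar d)$ for every $s$ with $\pi_s>0$.

*Proof.* Delay enters $N$ additively, so replacing each $d(s)$ by $\bar d$ leaves the numerator unchanged. Hence $C_{\rm ctx}$ is the average of the numbers $C(k(s),\bar d)$ with weights proportional to $\pi_sB(k(s))$. ∎

In particular, optimizing each state separately, as [1, Algorithm 2] learns to do, is strictly worse than the best fixed length whenever it selects a length that is suboptimal at $\bar d$. The gains measured in [1] compare two learners over 500 rounds and are not explained by this VOI.

This answers **Q1**. With additive delay, information helps only if the controller can influence which delays its rounds meet. On a wall clock it can, by fitting many short rounds into a good period and one long round into an outage.

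### B. Clock-Driven Channels

Fix $F$ and $T$, and fix a schedule attaining $\mathrm{OPT}_T(F)$. Its round $i$ has size $m_i$, starts at $u_i=F(v_{i-1})$, and stops at $v_i=u_i+m_i\le T$, where $v_0=0$. The *windows* $I_i=(v_{i-1},v_i]$ are disjoint. We keep this notation in all upper bounds.

**Lemma 1 (No Overtaking).** For any controller, the first of its rounds to stop after $v_{i-1}$ starts no later than $u_i$.

*Proof.* It starts at $F(\tau)$, where $\tau\le v_{i-1}$ is the preceding stop or $0$. Now use the monotonicity of $F$. ∎

We assign to each stop a *credit* $G(m)$, where $m$ is the size of the *following* round. The stops up to $T$ are credited with only one round that stops after $T$. Therefore
$$W_T\ \ge\ \sum_i\mathbb E[\text{credit of the stops in }I_i]-\mu. \tag{1}$$

For lower bounds, let $Y_1,Y_2,\dots$ be independent copies of a positive integer variable $Y$. Call the times $S_0=0$ and $S_n=Y_1+\dots+Y_n$ *gates*. The *gate channel* sets $F(t)$ equal to the first gate at or after $t$. If $Y\le D+1$, its delay is at most $D$. Let $U(m)$ be the expected number of gates in $[0,m)$.

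**Lemma 2 (Gate Channels).** If $\mathbb EY<\infty$ and $G(m)\le c\,U(m)$ for all $m$, the gate channel has gain at least $\mathbb EG(Y)/c$.

*Proof.* A state-aware controller can stop exactly at the gates, because they are the times of zero delay. By the renewal-reward theorem, its throughput is $\mathbb EG(Y)/\mathbb EY$.

A blind controller learns nothing within a round, so we may assume that it chooses the size at the start. Every round starts at a gate. The event that a round of size $m$ starts at $S_n$ and stops by $T$ is independent of $Y_{n+1},Y_{n+2},\dots$. Given this event, $[S_n,S_n+m)$ contains $U(m)\ge G(m)/c$ gates in expectation. These intervals are disjoint subsets of $[0,T)$, so $\mathbb EW_T\le c\,U(T)$. By the elementary renewal theorem, the throughput is at most $c/\mathbb EY$. ∎

### C. Geometric Acceptance

Let $\mathrm{Coin}(\beta)$ toss a coin after each unit of work, continuing with probability $\beta$ and stopping otherwise.

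**Theorem 1 (Geometric Acceptance).** Let $q_n=\alpha^n$ and $0<\alpha,\beta<1$.

1. On every channel, even with real-valued times and delays,
$$W_T(\mathrm{Coin}(\beta),F)\ge\frac{1-\max(\alpha,\beta)}{1-\alpha\beta}\,\mathrm{OPT}_T(F)-\frac1{1-\alpha}.$$
In particular, $\mathrm{Coin}(\alpha)$ is $(1+\alpha)$-competitive.
2. We have $V(q)=1+\alpha$. This value is also approached by channels that open and close according to a two-state Markov chain.

*Proof.* Suppose the controller has no stop in $(v_{i-1},u_i]$. By Lemma 1, it is working on a round at time $u_i$. To avoid a stop in $(u_i,v_i]$, it must continue on $m_i$ fresh tosses. Thus $I_i$ contains a stop with probability at least
$$1-\beta^{m_i}\ge(1-\max(\alpha,\beta))\,G(m_i).$$
For $\beta\le\alpha$ this inequality follows from $1-\alpha^m=(1-\alpha)G(m)$. For $\beta>\alpha$ it follows from $1-\beta^m=(1-\beta)\sum_{n<m}\beta^n$. Given the past, each stop has expected credit $\sum_n\alpha^n\beta^n=1/(1-\alpha\beta)$. Part 1 now follows from (1).

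For the lower bound, let $Y=1$ with probability $\alpha$ and $Y=D+1$ otherwise. Time $n$ is a gate with probability at least $\alpha^n$, so $U\ge G$. Lemma 2 gives a gain of at least $\alpha+(1-\alpha)G(D+1)$, which tends to $1+\alpha$.

The same argument applies if $D+1$ is replaced by one plus a geometric variable whose mean tends to infinity. The gates are then the visits of a two-state Markov chain to its open state. ∎

Thus an optimal blind rule is to continue drafting with the same probability with which the verifier accepts. Under the acceptance model of [1], not even a perfect network forecast doubles its throughput. Part 1 also quantifies the effect of misestimating $\alpha$.

**Remark 1.** Order preservation is needed. If delays are independently $0$ or $D$ at each time with equal probabilities, a state-aware controller has throughput at least $1/2$. A blind one has throughput at most $2\mu/D$.

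### D. Log-Convex Acceptance

Define $f_1,f_2,\dots$ and $r_0,r_1,\dots$ by
$$q_n=\sum_{j=1}^nf_jq_{n-j}\quad(n\ge1),\qquad r_n=1-\sum_{j=1}^nf_j. \tag{2}$$
The generating functions $Q,\Phi,R$ of $q,f,r$ satisfy
$$Q(z)(1-\Phi(z))=1,\qquad Q(z)R(z)=\frac1{1-z}. \tag{3}$$
Set
$$\rho_D=\sum_{n=0}^Dq_nr_n,\qquad \rho=\sum_{n\ge0}q_nr_n .$$

**Lemma 3 (Kaluza [14]).** Under Assumption 1, $f_j\ge0$ and $\sum_jf_j\le1$.

*Proof.* We have $f_1=q_1$. Applying (2) at $n$ and $n+1$ gives
$$q_nf_{n+1}=\sum_{j=1}^nf_j\,(q_{n+1}q_{n-j}-q_nq_{n+1-j}).$$
Each bracket is nonnegative by log-convexity, so induction gives $f_j\ge0$. Finally, $\Phi(z)=1-1/Q(z)<1$ for $0<z<1$. ∎

Consequently $r_n$ is nonincreasing and lies in $[0,1]$, and $\rho\le\mu$.

**Theorem 2 (Exact Value of Information).** Under Assumption 1, $V_D(q)\ge\rho_D$ for every $D$. If also $\mu<\infty$, then
$$V(q)=\rho,$$
and $\rho$ is the smallest competitive ratio of a blind controller on the class of all channels.

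*Proof.* By Lemma 3, there is a variable $Y$ with $\Pr(Y=j)=f_j$ and the remaining mass at infinity. It has $\Pr(Y>n)=r_n$. Equation (2) is its renewal equation, so time $n$ is a gate with probability $q_n$. Hence $U(m)=G(m)$ for every $m$.

Replace $Y$ by $\min(Y,D+1)$. This can only move gates earlier, so $U\ge G$ still holds. Lemma 2 gives
$$V_D(q)\ge\mathbb EG(\min(Y,D+1))=\sum_{n\le D}q_n\Pr(Y>n)=\rho_D .$$
Letting $D\to\infty$ shows that $V(q)\ge\rho$ and excludes every competitive ratio below $\rho$. Theorem 5 supplies a blind $\rho$-competitive controller. ∎

This answers **Q2**. The lower bound uses only one bit about the present, namely whether the channel is open. The upper bound holds against knowledge of the entire future. The two kinds of information therefore have the same maximal value.

### E. Logarithmic Scaling with Delay

For heavy-tailed curves, $\rho$ can diverge. Its partial sums still determine the value.

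**Theorem 3 (Sharp Logarithmic Law).** Let $D\ge1$. Under Assumption 1,
$$\rho_D\le V_D(q)\le\rho_D+4 .$$
Taking the supremum over all curves that satisfy Assumption 1,
$$\frac1\pi\ln(D+1)\ \le\ \sup_qV_D(q)\ \le\ \frac1\pi\ln(D+1)+6 .$$

*Proof.* The bound $V_D\ge\rho_D$ is in Theorem 2.

*A summable comparison curve.* Put $\beta=q_D/q_{D-1}<1$. Let $\tilde q_n=q_n$ for $n\le D$, and $\tilde q_n=q_D\beta^{n-D}$ for $n>D$. This curve is summable, log-convex, and at most $q$. By (2), $\tilde r_n=r_n$ for $n\le D$.

Since $\tilde q_n\ge q_D\beta^n$ for all $n$, we have $\tilde Q(\beta)\ge q_D/(1-\beta^2)$. Monotonicity of $\tilde r$ and (3) then give
$$\tilde\rho-\rho_D=q_D\sum_{j\ge1}\beta^j\tilde r_{D+j}\le q_D\tilde R(\beta)=\frac{q_D}{(1-\beta)\tilde Q(\beta)}\le1+\beta<2 .$$

*A controller for bounded delay.* Write $\mathrm{OPT}_T=O_1+O_2$, where $O_1$ comes from rounds of size at most $D+1$. On these sizes $\tilde G=G$, and always $\tilde G\le G$. By Theorem 5, the timer designed for $\tilde q$ therefore earns at least $O_1/\tilde\rho-\tilde\mu$.

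Because $G(m)/m$ is nonincreasing, $O_2\le TG(D+1)/(D+1)$. The fixed size $D+1$ completes each round within $2D+1$ time units, so it earns at least $O_2/2-G(D+1)$.

Choose once between these two controllers, with probabilities proportional to $\tilde\rho$ and $2$. The mixture is $(\tilde\rho+2)$-competitive, so $V_D\le\rho_D+4$.

*Maximizing $\rho_D$.* Let $a_n=4^{-n}\binom{2n}n$, the coefficients of $(1-z)^{-1/2}$. Wallis's inequalities give $a_n^2\ge1/(\pi(n+\frac12))$ for $n\ge0$, and $a_n^2\le1/(\pi n)$ for $n\ge1$. For $0<t<1$, Parseval's identity and (3) yield
$$\sum_nq_nr_nt^{2n}\le\frac1{2\pi}\int_0^{2\pi}|Q(te^{ix})R(te^{ix})|\,dx=\frac1{2\pi}\int_0^{2\pi}\frac{dx}{|1-te^{ix}|}=\sum_na_n^2t^{2n}.$$
With $t^2=1-1/(D+1)$, the right side is at most $1+\frac1\pi\ln(D+1)$.

Both $q$ and $r$ are nonincreasing, so $(n+1)q_nr_n\le\sum_{j=0}^nq_jr_{n-j}=1$. Also $1-t^{2n}\le n/(D+1)$. Hence $\sum_{n\le D}q_nr_n(1-t^{2n})\le1$, and
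$$\rho_D\le2+\tfrac1\pi\ln(D+1).$$

Conversely, $q_n=a_n$ satisfies Assumption 1, since $a_{n+1}/a_n=(2n+1)/(2n+2)$. By (3) it has $r_n=a_n$. Thus $\rho_D=\sum_{n\le D}a_n^2\ge\frac1\pi\ln(D+1)$. ∎

The extremal curve arises when each round draws a hidden acceptance rate from the arcsine distribution. Hidden variation in the difficulty of the text can thus make network information arbitrarily valuable, although its value is below two at each fixed rate.

### F. Arbitrary Curves and Fixed Lengths

We now drop Assumption 1. This admits a cap $K_{\max}$ on the draft, represented by $q_n=0$ for $n>K_{\max}$. Define
$$\kappa=\mathbb E\frac{J}{G(J)},\qquad \Lambda=\sum_{m\ge1}\frac{q_{m-1}}{G(m)} .$$

**Theorem 4 (Arbitrary Acceptance).** If $\mu<\infty$, then
$$\kappa/2\le V(q)\le\min(2\kappa,\Lambda),\qquad \Lambda\le1+\ln\mu .$$
Each upper bound on $V(q)$ is achieved as a competitive guarantee by drawing one size at random and keeping it.

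*Proof.* *The bound $\Lambda$.* By Lemma 1, the fixed size $m$ has a stop in every window with $m_i\ge m$. Draw $m$ with probability $q_{m-1}/(\Lambda G(m))$. The expected reward is at least
$$\frac1\Lambda\sum_i\sum_{m\le m_i}q_{m-1}=\frac{\mathrm{OPT}_T}\Lambda .$$
For $m\ge2$ we have $q_{m-1}/G(m)\le\ln(G(m)/G(m-1))$, which gives $\Lambda\le1+\ln\mu$.

*The bound $2\kappa$.* Fix $m$. Group the clairvoyant's rounds consecutively, closing a group as soon as its sum of $\min(m_i,m)$ reaches $m$. Every group has sum below $2m$. A closed group $i,\dots,j$ has $v_j-u_i\ge m$, so by Lemma 1 the fixed size $m$ has a stop in $(v_{i-1},v_j]$. It therefore has at least $\sum_i\min(m_i,m)/(2m)-1$ stops by time $T$.

Draw $m$ with probability $\Pr(J=m)\,m/(\kappa G(m))$. The expected reward is at least
$$\frac1{2\kappa}\sum_i\mathbb E\min(m_i,J)-\frac\mu\kappa=\frac{\mathrm{OPT}_T}{2\kappa}-\frac\mu\kappa .$$

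*The lower bound.* Let $\varphi(m)=m/G(m)$. It is nondecreasing and $\varphi(m)/m$ is nonincreasing, so $\varphi(m)\le\varphi(j)(1+m/j)$ for all $m,j\ge1$. Put
$$\psi(m)=\min\Big\{m,\ \inf_{j\ge1}\varphi(j)(1+m/j)\Big\}.$$
Then $\psi$ is concave and nondecreasing, $\psi(0)=0$, $\psi(1)=1$, and $\varphi\le\psi\le2\varphi$ on the positive integers.

Define $Y\le D+1$ by $\Pr(Y>n)=\psi(n+1)-\psi(n)$ for $n\le D$. Then $\mathbb E\min(Y,m)=\psi(\min(m,D+1))$. The values $\min(Y_i,m)$, summed until the first gate at or after $m$, total at least $m$. Wald's identity gives $U(m)\psi(m)\ge m$, and so $U(m)\ge G(m)/2$. Finally, as $D\to\infty$,
$$\mathbb EG(Y)=\mathbb E\psi(\min(J,D+1))\to\mathbb E\psi(J)\ge\kappa .$$
Apply Lemma 2 with $c=2$. ∎

One might hope to reach $V(q)$ by learning the best fixed length for the channel at hand. This can fail.

**Proposition 2 (Limits of Fixed Lengths).** If $\mu\le2$, then for every $c<\Lambda$ there is a bounded-delay random channel on which a state-aware controller has at least $c$ times the throughput of every fixed size.

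*Proof.* Build the gates from independent blocks. A block has a gap $Y'\in\{0,\dots,D\}$, omitted if zero, followed by a gap $D+1$. Choose
$$\Pr(Y'\ge m)=G(D+1)/G(m)-1,\qquad1\le m\le D+1 .$$
This is a valid tail because $\mu\le2$. Stopping at every gate earns $G(D+1)\sum_{m\le D+1}q_{m-1}/G(m)$ per block in expectation.

A fixed size $m\le D+1$ completes two rounds in a block if $Y'\ge m$, and one otherwise. It earns exactly $G(D+1)$ per block in expectation. A larger size starts at most one round per block and earns at most $\mu$. Let $D\to\infty$. ∎

For geometric acceptance with $\alpha=\frac12$, we get $\Lambda=\sum_{m\ge1}(2^m-1)^{-1}\approx1.607$, whereas $\rho=1.5$. On these channels, for large $D$, tossing coins strictly outperforms every fixed length.

## V. Online Control Algorithm

This section answers **Q3** and completes the proofs of Theorems 2 and 3. Assumption 1 holds throughout, and $\mu<\infty$.

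The proof for $\mathrm{Coin}(\alpha)$ matched the probability $1-\alpha^m$ of a stop to the reward $G(m)$. This match is special to geometric curves. For other curves we use a timer that keeps running while the device awaits a reply. We choose its law so that a window with clairvoyant size $m$ earns credit at least $G(m)/\rho$, for every $m$ simultaneously.

### A. Timer Distribution

Define
$$p_n=\sum_{j\ge0}r_j(q_{n+j}-q_{n+j+1})=q_n-\sum_{j\ge1}f_jq_{n+j}. \tag{4}$$
The two expressions agree by summation by parts.

**Lemma 4 (Timer Weights).**

1. The sequence $p_n$ is positive and nonincreasing, and $\sum_np_n=\rho$.
2. For every $n\ge0$, $\sum_{s\ge0}q_sp_{n+s}=q_n$.
3. The ratio $p_n/q_n$ is nonincreasing.

*Proof.* The difference $q_n-q_{n+1}=q_n(1-q_{n+1}/q_n)$ is a product of positive nonincreasing sequences. Part 1 follows from the first expression in (4), with the sum evaluated by telescoping.

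For part 2, insert the second expression and collect terms. All sums converge absolutely, and (2) gives
$$\sum_sq_sp_{n+s}=\sum_{t\ge0}q_{n+t}\Big(q_t-\sum_{j=1}^tf_jq_{t-j}\Big)=q_n .$$

For part 3, write $p_n/q_n=1-\sum_jf_j\,q_{n+j}/q_n$. Each $q_{n+j}/q_n$ is nondecreasing in $n$. ∎

### B. The Renewal Timer

**Algorithm 1 (Renewal Timer).**

1. Place the first *tick* at time $j\ge1$ with probability $p_{j-1}/\rho$.
2. Separate later ticks by independent gaps $Z$ with $\Pr(Z>n)=p_n/p_0$.
3. Stop each round at the first tick strictly after its start.

The controller needs only $q$ and a clock. For geometric acceptance, $p_n=(1-\alpha^2)\alpha^n$, and it reduces to $\mathrm{Coin}(\alpha)$.

Let $X_t\ge1$ be the distance from $t$ to the first tick strictly after $t$. For every $t\ge0$,
$$\Pr(X_t=j)=p_{j-1}/\rho. \tag{5}$$
This holds at $t=0$, and it is preserved because $p_j/\rho+(p_0/\rho)\Pr(Z=j)=p_{j-1}/\rho$.

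### C. Competitive Guarantee

For $w\ge0$, let
$$h(w)=\mathbb E[G(X_{t+w})\mid t\text{ is a tick}].$$
This is the expected credit of a stop that meets delay $w$.

**Lemma 5 (Equalization and Monotonicity).** For all $u\ge0$ and $m\ge1$,
$$\mathbb E\big[h(m-X_u)\,\mathbf 1\{X_u\le m\}\big]=G(m)/\rho. \tag{6}$$
Moreover, $h$ is nondecreasing.

*Proof.* By renewal at the first tick after $u$, the left side of (6) equals $\mathbb E[G(X_{u+m})\mathbf 1\{X_u\le m\}]$. The event $\{X_{u+m}=j,\ X_u>m\}$ is the event $\{X_u=j+m\}$. By (5) and Lemma 4(2), the expectation is therefore
$$\frac1\rho\sum_{j\ge1}G(j)(p_{j-1}-p_{j+m-1})=\frac1\rho\sum_{s\ge0}q_s\sum_{n<m}p_{s+n}=\frac{G(m)}\rho .$$

Let $P$ and $H$ be the generating functions of $p$ and $h$. Identity (6) says that $\sum_{j\le n}p_jh(n-j)=G(n+1)$ for all $n\ge0$. As formal power series, this is
$$(1-z)H(z)=Q(z)/P(z).$$
By (3), $P/Q=P(1-\Phi)=p_0-\sum_{n\ge1}b_nz^n$, where
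$$b_n=\sum_{j=1}^nf_jp_{n-j}-p_n\ \ge\ \frac{p_n}{q_n}\sum_{j=1}^nf_jq_{n-j}-p_n=0 .$$
The inequality uses Lemma 4(3). Expanding the reciprocal as a geometric series shows that $Q/P$ has nonnegative coefficients. For $n\ge1$, these coefficients are $h(n)-h(n-1)$. ∎

**Theorem 5 (Optimal Blind Control).** On every channel $F$ and for every $T$, Algorithm 1 satisfies
$$W_T\ \ge\ \frac{\mathrm{OPT}_T(F)}\rho-\mu .$$

*Proof.* Fix $F$. Every stop is a tick, and the stops up to any time are determined by the ticks up to that time. The timer therefore renews at each stop.

*Step 1: credit from a given stop onward.* For $\tau\le v$, let $A(\tau,v)$ be the expected total credit of the stops in $[\tau,v]$ when the controller stops at $\tau$. We claim that
$$A(\tau,v)\ge h(v-\tau). \tag{7}$$
Fix $v$ and use downward induction on $\tau$.

If $F(\tau)\ge v$, the stop at $\tau$ alone has expected credit $h(F(\tau)-\tau)\ge h(v-\tau)$. This includes the base case $\tau=v$.

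If $F(\tau)<v$, let $\tau'>F(\tau)$ be the next stop.

- On $\{\tau'>v\}$, there is no tick in $(F(\tau),v]$. The stop at $\tau$ then has credit $G(\tau'-F(\tau))\ge G(\tau'-v)=G(X_v)$.
- On $\{\tau'=t\}$ with $t\le v$, induction bounds the conditional expected credit from below by $h(v-t)=\mathbb E[G(X_v)\mid\tau'=t]$.

Averaging gives $A(\tau,v)\ge\mathbb E[G(X_v)\mid\tau\text{ is a tick}]=h(v-\tau)$, which proves (7).

*Step 2: credit in a window.* Let $\sigma_i$ be the controller's first stop after $v_{i-1}$. By Lemma 1, that round starts by time $u_i$, so $\sigma_i\le u_i+X_{u_i}$. Using (7), then the monotonicity and nonnegativity of $h$, and then (6),
$$\begin{aligned}\mathbb E[\text{credit in }I_i]&\ge\mathbb E\big[h(v_i-\sigma_i)\mathbf 1\{\sigma_i\le v_i\}\big]\\&\ge\mathbb E\big[h(m_i-X_{u_i})\mathbf 1\{X_{u_i}\le m_i\}\big]=G(m_i)/\rho .\end{aligned}$$
Sum over $i$ and apply (1). ∎

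The guarantee requires neither bounded nor stationary delays, and its additive loss is at most the expected yield of one round.

## VI. Numerical Illustration

We evaluate the formulas on the measurements in [1, Tables I and II]. We ran no new hardware experiments.

### A. Timing

For $k=1,5,10$, the reported costs give total computation times of 139, 430 and 771 ms for Qwen, and 125, 329 and 560 ms for LLaMA. These lie within 4% of $70(k+1)$ and $48.4(k+1)+28$, respectively. Total verification time stays between 33 and 35 ms, so the work that depends on length is done before transmission. Both observations support the timing conventions of Section III-A.

### B. Value of Information

Take $q_n=w\alpha^n$ for $n\ge1$, with $0<w\le1$. Then $Q(z)=1-w+w/(1-\alpha z)$, and (3) gives
$$\rho=1-w+wR(\alpha)=1-w+\frac{w(1+\alpha)}{1-(1-w)\alpha^2}.$$
Matching the reported first-token probability and tail rate gives the following values. This two-parameter curve only approximates the measured one.

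| Suite | $q_1$ | $\alpha$ | Geometric value $1+\alpha$ | Two-parameter value $\rho$ |
|---|---|---|---|---|
| Qwen | 0.462 | 0.828 | 1.83 | 1.91 |
| LLaMA | 0.382 | 0.845 | 1.85 | 1.92 |

In both fitted models, network information is worth less than a factor of two on every channel.

## VII. Conclusion

With additive delay, network-state information is valuable because it lets a controller choose when its rounds meet the channel. On order-preserving channels, its largest value is $\sum q_nr_n$ for summable log-convex acceptance, which equals $1+\alpha$ in the geometric case. A renewal process built from the acceptance curve gives the hardest channel, and a second renewal process gives an optimal blind controller.

The results concern stop-and-wait decoding with a known acceptance curve and a channel that does not react to the controller. Outside the geometric case, delays are integers. The hard channels reach zero delay, so a large delay floor may lower the value. For curves that are not log-convex, we determine the value only within a factor of two, and the exact value remains open.
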